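# The Price of Continuity in Soft Clustering Ensemble: Sparsity Versus Accuracy

Claude

*Autonomous unpublished manuscript*

**Abstract**

Soft clustering ensemble merges $m$ soft clusterings, each with $k$ clusters, by computing a $k$-sparse Wasserstein barycenter. The inputs vary continuously, but the optimal ensemble does not. We ask how sparse an accurate ensemble can be if it must depend continuously on its inputs, and we answer the question when there are sufficiently many data items. If the output may have $K$ weighted clusters, with $k\le K\le mk$, the best approximation ratio of a continuous rule is $\Theta(\min\{k^2,mk/K\})$. A constant ratio therefore needs $\Omega(mk)$ clusters once $k$ is large, which is essentially the size of the whole input. For ratio $1+\epsilon$, the least number of clusters is $m^{\Theta(1)}k^{\Theta(1/\epsilon)}$. The lower bounds are topological. The main upper bound comes from a geometric dichotomy: either the inputs disagree heavily inside some ball, or two of them can be spliced into a much better solution.

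## 1 Introduction

A clustering ensemble is meant to be more reliable than the clusterings it combines. Qin, Li and Ding [15] study this task for soft clusterings. They regard each clustering as $k$ points in $\mathbb R^n$ and the ensemble as a Wasserstein barycenter supported on $k$ points. They give a sampling-based $(1+\epsilon)$-approximation and leave the robustness of the model for future work.

The weakest form of robustness is continuity, and the optimal ensemble already lacks it. Consider two regular $k$-gons interleaved on a circle. They can be matched clockwise or counterclockwise at the same cost, so an arbitrarily small rotation makes the optimum jump.

One might hope to remove such jumps by accepting an approximate solution, or by returning a few more clusters. Pooling all $mk$ input clusters is continuous and has a constant ratio, but it summarizes nothing. This leads to our question: *how many clusters does a continuous ensemble need in order to reach a given approximation ratio?* The answer constrains every deterministic aggregator that ignores cluster labels and is built from continuous operations, whatever its running time.

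### 1.1 Our Contributions

Without continuity, $k$ clusters give ratio $1$. With continuity, the situation is as follows (see Theorems 1 and 2).

**(i)** With $K$ clusters, where $k\le K\le mk$, the optimal ratio is $\Theta(\min\{k^2,mk/K\})$. For the original model, where $K=k$, this is $\Theta(\min\{k^2,m\})$. When $m$ is large, extra clusters give no asymptotic gain until there are about $m/k$ of them.

**(ii)** The ratio $O(k^2)$ is attained by a rule that returns an ordinary $k$-soft clustering and treats all inputs symmetrically. Its ratio is independent of $m$ and $n$, and its modulus of continuity is independent of $m$.

**(iii)** Ratio $1+\epsilon$ needs $k^{\Omega(1/\epsilon)}$ clusters, and $m^2k^{O(1/\epsilon)}$ suffice. In [15], only the running time is exponential in $1/\epsilon$. Under continuity, the size of the output must be too.

These results describe which rules exist. We do not claim polynomial running times, and the constants are not optimized.

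### 1.2 Related Works

**Clustering ensemble and sparse barycenters.** The objective goes back to [4]; see also [5, 15]. Jain [11] notes that non-unique mean partitions may cause instability and gives conditions for uniqueness. An exact barycenter with at most $mk-m+1$ atoms always exists [1]. These works do not study continuous selection.

**Continuous aggregation.** Eckmann [7] and Chichilnisky and Heal [2] relate continuous symmetric means to contractibility. The space of soft clusterings is contractible, so our obstruction appears only when accuracy is required. Our sparsity question is closest in spirit to the work of Dym, Lawrence and Siegel [6], who bound the number of weighted orderings needed to symmetrize a function continuously. Our topological tool is the standard Euler class form of the Borsuk–Ulam theorem [9, 14].

**Symmetric products.** Almgren's embedding and retraction for unordered $k$-tuples [3, Theorem 2.1] yield a rule whose ratio depends on both $k$ and $n$. Kovalev [13] recently obtained dimension-independent retraction constants in the bottleneck metric. These maps are Lipschitz, which is more regularity than we prove, but the results do not give a trade-off between support size and average squared cost. The idea of moving points together until they merge appears in [12].

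## 2 Preliminaries

Throughout, $k,m\ge2$. A *configuration* is a multiset of $k$ points in $\mathbb R^n$, identified with its counting measure.

**Definition 1 (Soft Clustering [15]).** *A $k$-soft clustering of $n$ items is a configuration in $[0,1]^n$ whose points sum to the all-ones vector $\mathbf 1$.*

For measures $\alpha,\beta$ of total mass $k$, let $\Delta(\alpha,\beta)$ be the minimum of $\int\|x-y\|^2$ over their couplings. The function $\sqrt\Delta$ is a metric, and $\Delta$ is convex in each argument. For two configurations, Birkhoff's theorem shows that $\Delta$ is the matching cost used in [15].

**Definition 2 (Soft Clustering Ensemble (SCE)).** *For inputs $C_1,\dots,C_m$, let*
$$\mathrm{cost}(\nu)=\frac1m\sum_{i=1}^m\Delta(\nu,C_i),$$
*and let $\mathrm{Opt}$ be the least cost of a configuration.*

The points of an optimal configuration are means of matched input points. Hence the optimum is a soft clustering whenever the inputs are.

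**Definition 3 (Continuous Rule).** *A $K$-sparse rule maps each $m$-tuple of $k$-soft clusterings to a nonnegative measure on $\mathbb R^n$ with mass $k$ and at most $K$ atoms. Continuity refers to $\sqrt\Delta$. The rule has ratio $\lambda\ge1$ if its output always costs at most $\lambda\cdot\mathrm{Opt}$.*

A rule may choose its weights freely and may treat the $m$ inputs differently.

**Theorem 1 (The trade-off).** *Let $k\le K\le mk$ and $n\ge 2K+2$. The infimum of the ratios of continuous $K$-sparse rules is $\Theta(\min\{k^2,mk/K\})$, with absolute constants.*

**Theorem 2 (High accuracy).** *Let $k\ge17$, $0<\epsilon\le1/32$, $m\ge1/\epsilon$ and $n\ge mk+k^{1/\epsilon}$. The least $K$ for which a continuous $K$-sparse rule has ratio $1+\epsilon$ satisfies*
$$\max\{mk/281,\ k^{1/(128\epsilon)}\}\le K\le m^2k^{\lceil6/\epsilon\rceil}.$$

Section 3 relates soft clusterings to arbitrary configurations. Section 4 proves the upper bounds, which hold for every $n$. Section 5 proves the lower bounds.

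## 3 Relation With Arbitrary Point Sets

**Lemma 1.** *Every measure $\nu$ of mass $k$ satisfies $\mathrm{Opt}\le4\,\mathrm{cost}(\nu)$.*

*Proof.* Let $C_j$ be the input nearest to $\nu$. Then $\Delta(C_j,C_i)\le4\Delta(\nu,C_i)$ for all $i$. □

So Theorem 1 also holds when the benchmark is the unrestricted Wasserstein barycenter.

**Lemma 2.** *A continuous $K$-sparse rule of ratio $\lambda$ for soft clusterings yields one for arbitrary configurations in the unit ball of $\mathbb R^n$.*

*Proof.* Let $c(\alpha)$ be the centroid of $\alpha$, and let $\alpha^\circ$ be its translate with centroid $0$. Expanding the square gives
$$\Delta(\alpha,\beta)=\Delta(\alpha^\circ,\beta^\circ)+k\|c(\alpha)-c(\beta)\|^2.\tag{1}$$
The map $x\mapsto\mathbf 1/k+x/(2k)$ turns each $C_i^\circ$ into a soft clustering. Apply the given rule, undo this map, and translate the result so that its centroid is $\bar c=\frac1m\sum_ic(C_i)$. Every step is continuous.

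Let $\mathrm{Opt}^\circ$ be the optimum for the centered inputs, and let $V=\frac km\sum_i\|c(C_i)-\bar c\|^2$. By (1), the output costs at most $\lambda\,\mathrm{Opt}^\circ+V$, whereas $\mathrm{Opt}=\mathrm{Opt}^\circ+V$. □

## 4 Continuous Approximation Rules

### 4.1 A Rule With $k$ Clusters

We view the inputs as a probability distribution and deform it continuously into a point mass. Let $Q=[0,1]^n$, and let $\mathcal X$ be the compact space of configurations in $Q$. Let $\mathrm{vol}$ be the image on $\mathcal X$ of Lebesgue measure on $Q^k$.

For $C,C'\in\mathcal X$, let $d_1(C,C')$ be the least total edge length of a perfect matching, and let $d_\infty(C,C')$ be the least maximum edge length. Then
$$d_\infty\le d_1\le\sqrt{k\Delta},\qquad \sqrt\Delta\le\sqrt k\,d_\infty.\tag{2}$$
Let $\mathcal P$ be the space of probability measures on $\mathcal X$, with the 1-Wasserstein metric $\mathcal W$ induced by $d_\infty$. This space is compact, and its topology is that of weak convergence. For independent $C,C'\sim P$, define
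$$f_P(M)=\mathrm E\,d_1(M,C),\qquad \Phi=\Phi(P)=\mathrm E\,d_1(C,C').$$

Suppose $\Phi>0$, and set
$$\gamma=10^{-7},\qquad r_0=\Phi/k,\qquad\tau=\gamma r_0/10.$$
Given $C,C'$, draw a perfect matching $T$ with probability proportional to $(d_1(C,C')+\tau-|T|)_+$, where $|T|$ is its total length. These probabilities vary continuously, and $|T|\le d_1(C,C')+\tau$ always holds.

We identify $T$ with the sum of the length measures on its $k$ segments, and write $|\sigma|$ for the total mass of any measure $\sigma$. The *disagreement* in the closed ball $B(p,r)$ is
$$D_P(p,r)=\mathrm E\,T(B(p,r)).$$

The following dichotomy is the key to the construction.

**Lemma 3 (Splicing).** *If $D_P(p,r)\le\gamma r$ for all $p\in Q$ and $r\ge r_0$, then some $M\in\mathcal X$ has $f_P(M)\le0.7\,\Phi$.*

*Proof.* Put $\eta=10^{-2}$, $\theta=10^{-5}$ and $\Phi'=\mathrm E|T|\in[\Phi,\Phi+\tau]$. In this proof, $C_1,C_2,C_3$ are independent draws from $P$. Given these, draw matchings $T_{12},T_{13},T_{23}$ independently as above. Define the measures
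$$\sigma_1=\mathrm E[T_{13}\mid C_1],\qquad\sigma_2=\mathrm E[T_{23}\mid C_2],\qquad\sigma=T_{12}+\sigma_1+\sigma_2.$$
Then $\mathrm E|\sigma|=3\Phi'$. We build $M$ from $\mathcal F=(C_1,C_2,T_{12})$ alone and compare it with $C_3$.

**Choosing the splice.** Call an edge $e$ of $T_{12}$ *long* if $|e|\ge\eta r_0$. For a long edge, let $x_e$ be its endpoint in $C_1$, and let $r_e$ be the largest $r$ with $\sigma(B(x_e,r))\ge\eta r$. The maximum exists, and $r_e\ge|e|/\eta\ge r_0$.

Scan the balls $B(x_e,r_e)$ in decreasing order of radius, keeping each one that is disjoint from those already kept. Every long edge can then be assigned to a kept ball $B(x,r)$ with $x_e\in B(x,2r)$. Call $U=B(x,3r)$ the *region* of that edge. Maximality of $r$ and disjointness give
$$\sigma(U)\le3\eta r,\qquad\sum_{\text{kept balls}}r\le|\sigma|/\eta.\tag{3}$$

A region has *type 1* if $\sigma_1(U)\le3\theta r$, and *type 2* otherwise. Long edges inherit the type of their region. Form $M$ by taking the $C_2$-endpoint of each type 2 edge and the $C_1$-endpoint of every other edge.

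**Comparing along cycles.** The three matchings split the $3k$ labelled points into cycles, which we view as closed polygons. Call an edge of $T_{12}$ *good* if it is long and its whole cycle lies in its region. Call it *bad* otherwise. For a cycle, define:

- $\ell_{ij}$, the total length of its $T_{ij}$-edges;
- $b$, the total length of its bad edges;
- $v=(\ell_{12}-\ell_{13}-\ell_{23})_+$;
- $S$, the sum of $\ell_{j3}$ over those $j\in\{1,2\}$ for which it has a good edge of type $j$.

We claim that the points of $M$ and $C_3$ on this cycle can be matched with total length at most
$$\tfrac12(\ell_{13}+\ell_{23}-\ell_{12})+2(b+v+S).\tag{4}$$
The first term is at least $-v/2$. For $j\in\{1,2\}$, following $T_{j3}$ costs at most $\ell_{j3}$ plus the length of those edges on which $M$ did not take the $C_j$-endpoint. There are three cases.

1. If the cycle has no good edge, then $b=\ell_{12}$, and the cost is at most $\frac12(\ell_{13}+\ell_{23})+b$.
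2. If it has good edges of exactly one type, the cost is at most $S+b$.
3. If it has good edges of both types, then $S=\ell_{13}+\ell_{23}$, and the cost is at most $S/2+\ell_{12}\le\frac32S+v$.

Each of these bounds is at most (4).

**Bounding the errors.** The following sums run over all cycles. On each cycle with $v>0$, replace $T_{12}$ by the matching obtained by passing through $C_3$. This saves at least $\sum v$, so $\sum v\le\tau$.

The edges that are not long have total length at most $k\eta r_0=\eta\Phi$. If a long edge with region $U=B(x,3r)$ is bad, its cycle runs from $B(x,2r)$ to the outside of $U$. Hence $(T_{12}+T_{13}+T_{23})(U)\ge r$. Given $\mathcal F$, this has probability at most $3\eta$, by (3) and Markov's inequality. Therefore $\mathrm E\sum b\le4\eta\Phi'$.

Let $U_j$ be the union of the type $j$ regions. Then $\sum S\le T_{13}(U_1)+T_{23}(U_2)$, whose expectation given $\mathcal F$ is $\sigma_1(U_1)+\sigma_2(U_2)$. By (3), $\mathrm E\,\sigma_1(U_1)\le9\theta\Phi'/\eta$.

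To bound $\sigma_2(U_2)$, consider all balls $B(p,\rho)$ with $p\in Q$, $\rho\ge r_0$ and $\sigma_1(B(p,\rho))>\theta\rho$. This family contains every type 2 region and *depends only on $C_1$*. Its radii are bounded, so Vitali's covering lemma gives a disjoint subfamily whose fivefold enlargements cover it. The radii in that subfamily sum to at most $|\sigma_1|/\theta$. Since $C_2$ is independent of $C_1$, each enlarged ball satisfies
$$\mathrm E[\sigma_2(B(p,5\rho))\mid C_1]=D_P(p,5\rho)\le5\gamma\rho.$$
Thus $\mathrm E\,\sigma_2(U_2)\le5\gamma\Phi'/\theta$.

Summing (4) and taking expectations, we obtain
$$\min_M f_P(M)\le\Big(\frac12+8\eta+\frac{18\theta}\eta+\frac{10\gamma}\theta\Big)\Phi'+2\tau=0.698\,\Phi'+2\tau\le0.7\,\Phi.\qquad□$$

If some ball has large disagreement, we contract it instead. Define
$$\psi_{p,r}(x)=p+\big(1-r/\|x-p\|\big)_+(x-p),\qquad\psi_{p,r}(p)=p.$$
For $p\in Q$, this map sends $Q$ into $Q$ and moves each point by at most $r$. It is the proximal map of $r\|\cdot-p\|$, so it is 1-Lipschitz. It is also constant on $B(p,r)$, and therefore
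$$\|\psi_{p,r}(x)-\psi_{p,r}(y)\|\le\|x-y\|-\mathrm{length}\big([x,y]\cap B(p,r)\big).\tag{5}$$

Algorithm 1 avoids discontinuous choices by averaging over all useful contractions and replacements.

---

**Algorithm 1** Contract-or-Splice Step

**Input:** $P\in\mathcal P$. If $\Phi(P)=0$, return $P^+=P$.

1. For $p\in Q$, $r\ge r_0$ and $M\in\mathcal X$, let
$$g(p,r)=(D_P(p,r)-\gamma r)_+,\qquad h(M)=(0.8\,\Phi-f_P(M))_+.$$
2. Let $Z=\iint g\,\mathrm dp\,\mathrm dr+\int h\,\mathrm{dvol}$ and $s=\frac1{10Z}\int h\,\mathrm{dvol}$.
3. Let $\psi(x)=10s\,x+\frac1Z\iint g(p,r)\,\psi_{p,r}(x)\,\mathrm dp\,\mathrm dr$.

**Output:** the image $P^+$ of the distribution $(1-s)P+\frac h{10Z}\mathrm{vol}$ when $\psi$ is applied to every point of a configuration.

---

**Lemma 4.** *The map $P\mapsto P^+$ is well defined and continuous. Moreover,*
$$\Phi(P^+)\le\Big(1-\frac\gamma{5k}\Big)\Phi(P),\qquad\mathcal W(P,P^+)\le\frac5\gamma\big(\Phi(P)-\Phi(P^+)\big).$$

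*Proof.* Assume $\Phi>0$. The length of a segment inside a Euclidean ball is continuous in the segment and the ball. Hence $g$ and $h$ are jointly continuous in $P$ and their arguments. Both are bounded, and $g$ vanishes for $r>k\sqrt n/\gamma$. By Lemma 3, they cannot both vanish identically, so $Z>0$. Dominated convergence now shows that the step is continuous on $\{\Phi>0\}$.

The map $\psi$ is a convex combination of the identity and the maps $\psi_{p,r}$. So it is 1-Lipschitz, preserves $Q$, and moves points by at most
$$\delta=\frac1Z\iint r\,g(p,r)\,\mathrm dp\,\mathrm dr.$$
Since $\delta\ge(1-10s)r_0$ and $\Phi=kr_0$,
$$\gamma\delta+s\Phi\ge\gamma r_0=10\tau.\tag{6}$$
Apply (5) to the edges of $T$. Because $D_P(p,r)>\gamma r$ wherever $g>0$, we get
$$\mathrm E\,d_1(\psi C,\psi C')\le\Phi+\tau-\gamma\delta.$$

Every $M$ with $h(M)>0$ has $f_P(M)\le0.8\,\Phi$, so any two such configurations are within $d_1$-distance $1.6\,\Phi$. Using $s\le1/10$ and then (6),
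$$\begin{aligned}\Phi(P^+)&\le(1-s)^2(\Phi+\tau-\gamma\delta)+1.6\,s(1-s)\Phi+1.6\,s^2\Phi\\&\le\Phi-0.3\,s\Phi-0.8\,\gamma\delta+\tau\\&\le\Phi-\tfrac15(\gamma\delta+s\Phi).\end{aligned}$$
Together with (6), this gives the first inequality. The second follows from $\mathcal W(P,P^+)\le\delta+s\Phi$. In particular, $\mathcal W(P,P^+)\le5\Phi(P)/\gamma$, which proves continuity where $\Phi=0$. □

**Theorem 3.** *For all $m$ and $n$, there is a continuous rule of ratio $O(k^2)$ that returns a $k$-soft clustering and is symmetric in its inputs.*

*Proof.* Iterate Algorithm 1 from $P_0=P$. By Lemma 4, for $t'>t$,
$$\mathcal W(P_t,P_{t'})\le\frac5\gamma\Big(1-\frac\gamma{5k}\Big)^t\Phi(P).$$
So the iterates converge uniformly on $\mathcal P$, and their limit is continuous in $P$. The limit has $\Phi=0$, so it is a point mass at some $Y(P)\in\mathcal X$. Taking $t=0$ gives
$$\mathrm E_{C\sim P}\,d_\infty(Y(P),C)\le5\Phi(P)/\gamma.\tag{7}$$

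Let $P$ be uniform on the $m$ inputs, and let $C^*$ be optimal. By (2) and the triangle inequality, $\Phi(P)\le2\sqrt{k\,\mathrm{Opt}}$. Then (2) and (7) give
$$\sqrt{\Delta(Y,C^*)}\le\frac1m\sum_i\sqrt{\Delta(Y,C_i)}+\sqrt{\mathrm{Opt}}\le(10k/\gamma+1)\sqrt{\mathrm{Opt}}.$$
Hence $\mathrm{cost}(Y)\le(10k/\gamma+2)^2\,\mathrm{Opt}$.

Finally, write $Y$ as a $k\times n$ matrix and take its Euclidean projection onto the convex set of column-stochastic matrices. This projection is continuous and commutes with row permutations. It does not increase the distance to any labelling of any input. □

**Remark 1.** *The map $Y$ is uniformly continuous on the compact space $\mathcal P$, which does not depend on $m$. For fixed $k$ and $n$, corrupting a small fraction of the inputs therefore changes the output only slightly, however large the ensemble is.*

### 4.2 When More Clusters Are Allowed

**Lemma 5.** *For $k\le K\le mk$, there is a continuous $K$-sparse rule of ratio $8mk/K$.*

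*Proof.* Let $s=\lfloor K/k\rfloor$ and return $\nu=\frac1s\sum_{i\le s}C_i$. For an optimal $C^*$, convexity gives $\Delta(\nu,C^*)\le\frac ms\mathrm{Opt}$. So $\mathrm{cost}(\nu)\le2(\frac ms+1)\mathrm{Opt}\le\frac{8mk}K\mathrm{Opt}$. □

For ratios near $1$, we use the sampling identity of Inaba, Katoh and Imai [10], which also underlies [15]. The additional step is to choose a few samples continuously.

**Theorem 4.** *For $0<\epsilon\le1$ and $t=\lceil6/\epsilon\rceil$, there is a continuous $(m^2k^t)$-sparse rule of ratio $1+\epsilon$.*

*Proof.* Suppose $\mathrm{Opt}>0$, and write $C_i=\{S^i_1,\dots,S^i_k\}$. For a tuple of permutations $\pi=(\pi_1,\dots,\pi_m)$, put
$$V(\pi)=\frac1m\sum_{i,j}\Big\|S^i_{\pi_i(j)}-\frac1m\sum_{l}S^l_{\pi_l(j)}\Big\|^2.$$
Then $\min_\pi V(\pi)=\mathrm{Opt}$. Draw $\pi$ with probability proportional to $((1+\epsilon/3)\mathrm{Opt}-V(\pi))_+$, draw $j$ uniformly, and set $X_i=S^i_{\pi_i(j)}$. The law of $(X_1,\dots,X_m)$ is continuous in the inputs and does not depend on their labellings. Each $X_i$ is uniform on $C_i$.

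Let $\bar X=\frac1m\sum_iX_i$ and $v=\frac1m\sum_i\mathrm E\|X_i-\bar X\|^2$. Then $0<kv\le(1+\epsilon/3)\mathrm{Opt}$. The matrix
$$G_{il}=\mathrm E\langle X_i-\bar X,X_l-\bar X\rangle/v$$
lies in the affine space $\mathcal G$ of $m\times m$ matrices with trace $m$ and entry sum $0$.

For $I=(i_1,\dots,i_t)\in[m]^t$, define $X_I=\frac1t\sum_aX_{i_a}$ and $q_I(G)=t^{-2}\sum_{a,b}G_{i_ai_b}$. Then $\mathrm E\|X_I-\bar X\|^2=v\,q_I(G)$. At every point of $\mathcal G$, the average of $q_I$ over $I$ equals $1/t$. So the open sets $\{q_I<2/t\}$ cover $\mathcal G$.

The covering dimension of $\mathcal G$ is less than $m^2$. Hence this cover has a subordinate partition of unity $(w_I)$ with at most $m^2$ nonzero terms at each point [8]. Return
$$\nu=k\sum_Iw_I(G)\,\mathrm{Law}(X_I).$$
This measure varies continuously and has at most $m^2k^t$ atoms. The couplings $(X_I,X_i)$ give
$$\mathrm{cost}(\nu)\le kv\sum_Iw_I(G)\big(1+q_I(G)\big)\le(1+\epsilon/3)^2\,\mathrm{Opt}\le(1+\epsilon)\,\mathrm{Opt}.$$
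When $\mathrm{Opt}=0$, return the common input. Continuity there follows from $\Delta(\nu,C_1)\le m(1+\epsilon)\mathrm{Opt}$. □

## 5 Analysis on the Sparsity

Both lower bounds place the inputs in planes that move through $\mathbb R^n$. For some position of these planes, a sparse continuous output must be orthogonal to them, wholly or in part. We regard $S^{2d+1}$ as the unit sphere of $\mathbb C^{d+1}$.

**Lemma 6 (Borsuk–Ulam; see [9, 14]).** *A continuous map $F=(F_1,\dots,F_d)$ into $\mathbb C^d$ has a zero in each of the following cases.*

*(a) Its domain is $S^{2d+1}$, and $F_j(\omega z)=\omega^jF_j(z)$ whenever $|\omega|=1$.*

*(b) Its domain is $(S^{2d+1})^s$, and each $F_j$ transforms by a nontrivial character of $\mathbb Z_p^s$. Here $p$ is prime, and the group multiplies the $s$ factors by $p$-th roots of unity.*

*Proof.* In both cases, $F$ is a section of a sum of $d$ complex line bundles over the orbit space. It must vanish somewhere if the top Chern class is nonzero.

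In (a), the orbit space is $\mathbb{CP}^d$, and that class is $d!$ times a generator of $H^{2d}(\mathbb{CP}^d;\mathbb Z)$.

In (b), the orbit space is a product of lens spaces, whose mod $p$ cohomology contains $\mathbb F_p[x_1,\dots,x_s]/(x_1^{d+1},\dots,x_s^{d+1})$. The class is a product of $d$ nonzero linear forms. This is a nonzero polynomial of degree $d$, so it remains nonzero in the quotient. □

By Lemma 2, we may use arbitrary configurations in the unit ball. When a complex space is embedded in $\mathbb R^n$, we write $\langle z,y\rangle$ for the Hermitian product of $z$ with the projection of $y$ onto that space. It is linear in $z$.

### 5.1 The Trade-off

**Theorem 5.** *If $n\ge2K+2$, every continuous $K$-sparse rule has ratio at least $\frac1{272}\min\{k^2,mk/K\}$.*

*Proof.* We may assume $K\le mk/2$, since otherwise the bound is below $1$. Embed $\mathbb C^{K+1}$ in $\mathbb R^n$, and let $z=(z_0,\dots,z_K)\in S^{2K+1}$.

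**The inputs.** We want inputs that are close to regular $k$-gons in the plane $\mathbb Cz$ and depend only on that plane. Each nonzero coordinate of $z$ fixes a reference direction in the plane, so we share the $mk$ input points among the coordinates.

Divide $[0,mk]$ in three ways: into $m$ *windows* of length $k$, into $mk$ *slots* of length $1$, and into consecutive intervals $I_0,\dots,I_K$ of lengths $mk|z_a|^2$. The last division has $K$ *breakpoints*. A *piece* is an intersection of a window with some $I_a$ that has positive length. On a piece $[u,u+L]\subseteq I_a$, define
$$\varphi_z(t)=e^{2\pi\mathrm i(t-u)/L}\,\frac{\bar z_a}{|z_a|}\,z.$$
The values at shared endpoints will not matter. For a slot $J$ with midpoint $t_J$, put
$$o_J=\max_a|J\cap I_a|,\qquad x_J=(2o_J-1)_+\,\varphi_z(t_J).$$
Let $C_i(z)$ consist of the $k$ points $x_J$ of the $i$-th window.

If $o_J>1/2$, then $t_J$ is interior to a piece of length greater than $1/2$, so $x_J$ is continuous at $z$. Otherwise $x_J=0$, and continuity follows from $\|x_J\|=(2o_J-1)_+$. Also, $C_i(\omega z)=C_i(z)$ whenever $|\omega|=1$. At most $K$ slots are *cut*, meaning that they have a breakpoint in their interior. All other slots have $\|x_J\|=1$.

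**The optimum is small.** Let $\mu_z$ be the uniform measure of mass $k$ on the unit circle of $\mathbb Cz$. The map $\varphi_z$ sends Lebesgue measure on each window to $\mu_z$. Therefore
$$m\cdot\mathrm{cost}(\mu_z)\le\sum_J\int_J\|x_J-\varphi_z(t)\|^2\,\mathrm dt.$$
A cut slot contributes at most $4$. A piece of length $L$ contains at most $L$ uncut slots, and each contributes at most $(\pi/L)^2$. So the uncut slots of a piece contribute at most $\pi^2/k$ if the piece is a whole window, and at most $\pi^2$ otherwise.

A piece that is not a whole window has a breakpoint as an endpoint, so there are at most $2K$ such pieces. The sum is thus at most $10m/k+24K$. By Lemma 1,
$$\mathrm{Opt}\le40/k+96K/m\qquad\text{for every }z.\tag{8}$$

**Some output is far away.** Let $\nu_z$ be the output of the rule, and write $\xi=\langle z,y\rangle$. For $1\le j\le K$, define
$$F_j(z)=\int|\xi|\,(\xi/|\xi|)^j\,\mathrm d\nu_z(y),$$
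where the integrand is $0$ at $\xi=0$. The integrand is continuous with linear growth, so $F_j$ is continuous. Since $\nu_{\omega z}=\nu_z$, Lemma 6(a) gives a common zero $z$.

At this $z$, let $\kappa$ be the image of $|\xi|\,\mathrm d\nu_z$ under $\xi/|\xi|$. This is a nonnegative measure on the unit circle with at most $K$ atoms, and its moments of orders $1,\dots,K$ vanish. The Vandermonde determinant forces $\kappa=0$. Thus every atom of $\nu_z$ is orthogonal to $\mathbb Cz$, and
$$\mathrm{cost}(\nu_z)\ge\frac1m\sum_J\|x_J\|^2\ge k-\frac Km\ge\frac k2.$$
Comparing this with (8) proves the theorem. □

Theorem 1 follows from Theorem 3, Lemma 5 and Theorem 5.

### 5.2 Ratios Close to One

**Theorem 6.** *Let $t\ge1$ be an integer, $m\ge16t$ and $n\ge(6000k)^t$. Let $p$ be a prime with $k/2<p\le k$. If $K<p^t$, then no continuous $K$-sparse rule has ratio $1+\frac1{32t}$.*

*Proof.* Put $s=16t$. Consider the pairs $(A,\alpha)$, where $A\subseteq[s]$ has size $t$ and $\alpha\in\{-(p-1),\dots,p-1\}^A$ is nonzero. Their number $d$ is at most $\binom st(2k)^t\le(87k)^t$. Hence $n\ge2s(d+1)$, and $\mathbb R^n$ contains $s$ orthogonal copies of $\mathbb C^{d+1}$. Let $z_b$ be a unit vector in the $b$-th copy, and write $z=(z_1,\dots,z_s)$.

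Split the inputs into $s$ nearly equal groups, with fractions $w_b\le2/s$. Let $\zeta=e^{2\pi\mathrm i/p}$. Every input in group $b$ consists of the $p$ points $\zeta^lz_b$ and $k-p$ copies of $0$. These inputs are unchanged when $\mathbb Z_p^s$ acts on $z$. The configuration formed by the points $\zeta^l\sum_bw_bz_b$ and $k-p$ zeros shows that
$$\mathrm{Opt}\le p\Big(1-\sum_bw_b^2\Big)\le p(1-1/s).\tag{9}$$

Let $\nu_z$ be the output, write $\xi_b=\langle z_b,y\rangle$, and define
$$F_{A,\alpha}(z)=\int\min_{b\in A}|\xi_b|\cdot\prod_{b\in A}(\xi_b/|\xi_b|)^{\alpha_b}\,\mathrm d\nu_z(y).$$
The integrand is $0$ when the minimum vanishes. These functions are continuous, and each transforms by a nontrivial character because $\alpha\not\equiv0\pmod p$. Lemma 6(b) gives a common zero $z$.

Fix $A$, and let $\kappa$ be the image of $\min_{b\in A}|\xi_b|\,\mathrm d\nu_z$ under $(\xi_b/|\xi_b|)_{b\in A}$. The $p^t$ monomials with exponents in $\{0,\dots,p-1\}^A$ are pairwise orthogonal in $L^2(\kappa)$, and each has squared norm $|\kappa|$. But $\dim L^2(\kappa)\le K<p^t$, so $\kappa=0$. This holds for every $A$, so each atom of $\nu_z$ has fewer than $t$ nonzero values $\xi_b$.

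An input $C$ in group $b$ satisfies $\Delta(\nu_z,C)\ge p+\int(\|y\|^2-2|\xi_b|)\,\mathrm d\nu_z$. Since $\|y\|^2\ge\sum_b|\xi_b|^2$,
$$\mathrm{cost}(\nu_z)\ge p+\int\sum_b\big(|\xi_b|^2-2w_b|\xi_b|\big)\,\mathrm d\nu_z\ge p-kt\Big(\frac2s\Big)^2>p\Big(1-\frac1{2s}\Big).$$
By (9), the ratio exceeds $1+\frac1{2s}=1+\frac1{32t}$. □

*Proof of Theorem 2.* The upper bound is Theorem 4.

For the exponential lower bound, take $t=\lfloor1/(32\epsilon)\rfloor\ge1/(64\epsilon)$. Then $16t\le m$ and $(6000k)^t\le k^{14t}\le n$. Bertrand's postulate supplies a prime $p\in(k/2,k]$, and $p\ge\sqrt k$. Theorem 6 gives $K\ge p^t\ge k^{1/(128\epsilon)}$.

Finally, suppose $K<mk/281$. Then $n\ge2K+2$ and $k^2\ge289$, so Theorem 5 gives ratio at least $281/272>1+1/32$. This is a contradiction. □

## 6 Conclusion and Future Work

We determined the trade-off between sparsity and accuracy for continuous soft clustering ensembles. It is tight up to a constant factor for $k\le K\le mk$, and up to constants in the exponents for ratio $1+\epsilon$.

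Several questions remain. Our lower bounds need the number of items to exceed the output size, and we do not know the trade-off for small $n$. We also do not know whether the rule of Theorem 3 can be made polynomial-time, or Lipschitz with a constant $O(k)$ independent of $m$.
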